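\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hyp}{\mathbb{H}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Tr}{tr}

\title{\bfseries Acceleration on Manifolds:\\ The Price of Negative Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dissipative Hamiltonian systems on manifolds have optimal convergence rates near a minimizer. We determine the optimal global rates in negative curvature. Consider an $L$-smooth, geodesically convex function on hyperbolic space, with a minimizer within distance $r$ of the initial point, and let $\zeta=\max\{1,r\}$. In dimension at least a constant times $k^2$, we prove that the best worst-case error after $k$ first-order queries is $\Theta\big(\zeta Lr^2/(k+\zeta)^2\big)$, for deterministic and randomized methods alike. Curvature therefore multiplies the Euclidean query complexity by $\sqrt\zeta$. For strongly convex functions with condition number $\kappa\gtrsim\zeta$, reducing the distance by a small factor $\epsilon$ takes $\Theta\big(\sqrt\kappa\,(\sqrt\zeta+\log(1/\epsilon))\big)$ queries in high dimension. For the dissipative geodesic equation started from rest, in dimension at least $\zeta^{3/2}+4$, no nonnegative damping improves on the known rate $\zeta r^2/t^2$, even if it is designed with full knowledge of the objective. For $k\ge\zeta^{3/2}$, the convex query bound is also tight on large positive definite matrices, when smoothness is required on a sublevel set. All the lower bounds come from one explicit lifting of Euclidean quadratics to convex functions on hyperbolic space.
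\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the speed at which one can solve
\be\label{problem}
\min_{q\in\M}f(q),
\ee
where $\M$ is a Hadamard manifold and $f$ is smooth and geodesically convex. Examples include Riemannian centers of mass, robust covariance estimation, and operator scaling. We normalize the sectional curvature to lie in $[-1,0]$, assume that a minimizer $q_\star$ lies within distance $r$ of the initial point $o$, and set
\be
\zeta\equiv\max\{1,r\}.
\ee
For curvature bounded below by $-b^2$, rescaling gives the same results with $\zeta=\max\{1,br\}$.

A natural model of acceleration for problem \eqref{problem} is the \emph{dissipative geodesic equation}
\be\label{flow}
\nabla_t\dot q+\gamma(t)\dot q=-\nabla f(q),\qquad q(0)=o,\quad \dot q(0)=0 .
\ee
Fran\c ca, Barp, Girolami and Jordan \cite{FBGJ} build a framework for optimization on manifolds around this system and its presymplectic discretizations. They obtain accelerated rates near a minimizer, compare them with the Euclidean lower bound \cite{Nesterov}, and close by asking for global rates. To decide whether this dynamics is the right one globally, two quantities are needed: the best rate of \eqref{flow} over all dampings, and the best rate over all first-order methods on the manifold.

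Upper bounds are available. Alimisis et al.\ \cite{Alimisis} prove the rate $\bigO(\zeta r^2/t^2)$ for \eqref{flow}, with a damping proportional to $\zeta/t$, for trajectories confined to a domain of diameter $\bigO(r)$; see also \cite{Duruisseaux,Zhou}. The accelerated algorithms of \cite{AhnSra,KimYang,MR,MRP,Zhou} also depend on the curvature. Lower bounds began with Hamilton and Moitra \cite{HM}, for noisy oracles. Criscitiello and Boumal \cite{CB22,CB23} extended them to deterministic methods with exact oracles. For accuracy $\varepsilon$, and up to logarithms, these works leave the gap
\be\label{gap}
\underbrace{\zeta+\sqrt{Lr^2/\varepsilon}}_{\text{lower bounds do not exceed this}}
\qquad\text{versus}\qquad
\underbrace{\sqrt{\zeta}\,\sqrt{Lr^2/\varepsilon}}_{\text{upper bound on hyperbolic space}},
\ee
and a similar gap between $\zeta+\sqrt\kappa$ and $\sqrt{\zeta\kappa}$ under strong convexity \cite{CB23}. On the left, curvature is a startup cost that becomes irrelevant at high accuracy. On the right, it slows the whole run. Criscitiello \cite{C26} recently obtained tight lower bounds for the nonsmooth Lipschitz class. To our knowledge, the smooth classes, in which acceleration takes place, have remained open.

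We show that the right side of \eqref{gap} is the truth. The reason is geometric. To travel a distance $r$ toward a point on the boundary of hyperbolic space, one must know that point to accuracy $e^{-r}$. This exponential growth also underlies \cite{HM,CB22}, where each query reveals a limited number of digits. We instead hide the boundary point as the solution of an ill-conditioned linear system, so that \emph{each digit} costs many queries. The main step is to do this with a function that is globally convex and smooth.

Our contributions are the following:
\begin{itemize}
\item We give an explicit lifting of Euclidean quadratics to convex functions on hyperbolic space. One query to the lifted function can be answered with one query to the quadratic.
\item We prove that, in high dimension, the rate $\zeta r^2/t^2$ is optimal for system \eqref{flow} among all nonnegative dampings.
\item We prove lower bounds for all randomized first-order methods on high-dimensional hyperbolic space, in the convex and strongly convex cases. A discretization of \eqref{flow} matches them up to absolute constants, which closes \eqref{gap} with no logarithmic loss.
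\item We extend the convex result to large positive definite matrices, for $k\ge\zeta^{3/2}$ queries and objectives that are smooth on a sublevel set.
\end{itemize}

In Sec.~\ref{sec:framework} we fix the oracle model and introduce the lifting. Sec.~\ref{sec:flow} treats the continuous-time system and Sec.~\ref{sec:lower} treats arbitrary methods. The matching algorithm is in Sec.~\ref{sec:upper}, and the matrix case is in Sec.~\ref{sec:spd}. Complete proofs are in the Appendix.

\textit{Notation.} We write $d$ for the Riemannian distance, $\nabla f$ for the Riemannian gradient, $\exp_q$ and $\log_q$ for the exponential map and its inverse, and $B(q,r)$ for a closed ball. Convexity is always geodesic. Objectives are $C^2$, and $f_\star\equiv f(q_\star)$. A convex function is $L$-smooth on a set if $\Hess f\preceq L$ there, and $\mu$-strongly convex if $\Hess f\succeq\mu$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

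\section{General Framework}\label{sec:framework}

\subsection{First-order methods}

\begin{definition}\label{def:method}
A \emph{first-order method with $k$ queries} is given $\M$, the point $o$, and the parameters of the function class. It chooses $k$ points of $\M$ one at a time, receives $f$ and $\nabla f$ at each, and returns a point $\hat q\in\M$. Every choice is an arbitrary measurable function of the earlier answers and of a random seed.
\end{definition}

There is no span condition, no restriction on the location of the queries, and no limit on computation. In particular, the definition covers the dissipative RATTLE method of \cite{FBGJ}, for any embedding and any parameter schedule, because that method uses only the tangential part of the gradient.

\subsection{Lifting quadratics to hyperbolic space}

We use horospherical coordinates on the hyperbolic space of curvature $-1$:
\be\label{metric}
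\Hyp^{n+1}=\{(u,x)\in\R\times\R^n\},\qquad g=du^2+e^{2u}|dx|^2,\qquad o=(0,0).
\ee
A tangent vector $V$ has a vertical part $a=du(V)$ and a horizontal part $w=e^u dx(V)$, so that $|V|^2=a^2+|w|^2$.

\begin{theorem}\label{thm:lift}
Let $A$ be symmetric with $0\preceq A\preceq I$, and let $E(x)=(x-x_\star)^TA(x-x_\star)$. The function
\be\label{W}
W(u,x)\equiv\log\big(1+e^{2u}E(x)\big)
\ee
satisfies, at every point of $\Hyp^{n+1}$ and for every unit vector $V$,
\be\label{hessW}
w^TAw\le\Hess W(V,V)\le4 .
\ee
\end{theorem}
\begin{proof}[Proof sketch]
Along a unit speed geodesic, $Z=e^u(x-x_\star)$ obeys $Z''=Z$. This gives $W''$ in closed form, and the Cauchy--Schwarz inequality yields \eqref{hessW}. See Appendix~\ref{app:lift}.
\end{proof}

Suppose now that $K^{-1}I\preceq A\preceq I$ with $K\ge4$. Then $W$ is a valley whose floor is the geodesic $x=x_\star$. We wish to tilt this floor without revealing $x_\star$. The function $-u$ does so, but it is concave, with Hessian $-|w|^2$. The lower bound in \eqref{hessW} is exactly what is needed to absorb a tilt of slope $1/K$. Thus, for $s\ge0$ and $\sigma\equiv1+s$, we define
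\be\label{hard}
f(u,x)\equiv W(u,x)+\varphi(u),\qquad
\varphi(u)\equiv\frac{\sigma}{2K}\log\cosh\frac{u-s}{\sigma}.
\ee
Given a radius $r>0$ and an integer $k\ge0$, we will mostly use the parameters
\be\label{params}
|x_\star|=\rho\equiv\min\{1,r\},\qquad s=\zeta-1,\qquad \sqrt K=2+12(k+1)/\zeta .
\ee

\begin{corollary}\label{cor:hard}
The function \eqref{hard} is real analytic, convex, and $5$-smooth on $\Hyp^{n+1}$. Its unique minimizer is $q_\star=(s,x_\star)$, with $f_\star=0$ and $d(o,q_\star)\le|x_\star|+s$. Under \eqref{params} we have $d(o,q_\star)\le r$, and every point $(u,x)$ with
\be\label{far}
|x-x_\star|\ge\frac{\rho}{2}\,e^{-3(k+1)/\sqrt K}
\ee
satisfies $f(u,x)\ge c\,\zeta r^2/(k+\zeta)^2$. If in addition $k\ge\zeta^{3/2}$, then $f(o)\le1$.
\end{corollary}
\begin{proof}[Proof sketch]
If $u$ is far below $s$, then $\varphi$ is large. Otherwise the factor $e^{2u}$ magnifies the error in $x$, and $W$ is large.
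\end{proof}

Inequality \eqref{far} has the form of the classical lower bound for solving a linear system with condition number $K$. The lifting turns the logarithm of the Euclidean accuracy into hyperbolic distance.

\section{Dissipative Geodesic in Negative Curvature}\label{sec:flow}

We allow any damping $\gamma\ge0$ that is locally integrable on $(0,\infty)$. Solutions of \eqref{flow} are understood to be $C^1$ up to $t=0$. Throughout the paper,
\be\label{Gamma}
\Gamma\equiv16(1+2r).
\ee

\begin{theorem}\label{thm:flow}
Let $r>0$.
\begin{enumerate}
\item[(i)] Let $\M$ be a Hadamard manifold with curvature at least $-1$, and let $f$ be convex with $d(o,q_\star)\le r$. The solution of \eqref{flow} with $\gamma(t)=\Gamma/t$ stays in $B(q_\star,2r)$ and obeys $f(q(t))-f_\star\le\Gamma r^2/t^2$.
\item[(ii)] For every $T>0$ and $n\ge\zeta^{3/2}+3$, there is an analytic convex $f$ on $\Hyp^{n+1}$, with bounded Hessian and $d(o,q_\star)\le r$, such that for every damping $\gamma\ge0$,
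\be\label{flowlower}
\min_{0\le t\le T}f(q(t))-f_\star\ge c\,\frac{\zeta r^2}{T^2}.
\ee
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
Part (i) follows from a Lyapunov function. For part (ii) we use \eqref{hard}. Although the system is nonlinear, its horizontal motion has the form $x(t)-x_\star=-P_t(A)x_\star$, with a scalar power series $P_t$ that depends on the trajectory. For every nonnegative damping, $P_t$ is exponentially close to a polynomial of degree $\bigO(t)$. This gives \eqref{far}. See Appendix~\ref{app:flow}.
\end{proof}

Part (i) is essentially due to \cite{Alimisis}, and confinement results appear in \cite{Zhou}; we include it for comparison. The new statement is part (ii). There the objective is chosen \emph{before} the damping. The bound therefore applies to schedules, to state feedback, and to dampings computed from a complete description of $f$.

\section{Lower Bounds for All First-Order Methods}\label{sec:lower}

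The limitation \eqref{flowlower} could conceivably be a defect of mechanical systems. The next result shows that it is shared by every method.

\begin{theorem}\label{thm:convex}
Let $L,r>0$, $k\ge0$, and $n\ge C(k+1)^2$. For every first-order method with $k$ queries on $\Hyp^{n+1}$, there is an analytic, convex, globally $L$-smooth $f$ with $d(o,q_\star)\le r$ such that, with probability at least $3/4$,
\be\label{convexlower}
f(\hat q)-f_\star\ge c\,\frac{\zeta Lr^2}{(k+\zeta)^2}.
\ee
\end{theorem}
\begin{proof}[Proof sketch]
The value and gradient of \eqref{hard} at $(u,x)$ are determined by $u$, $E(x)$, and $\nabla E(x)$. Hence any method for $f$ is a method for the quadratic $E$. For a randomly rotated Chebyshev instance, its output satisfies \eqref{far}. See Appendix~\ref{app:lower}.
\end{proof}

On hyperbolic space no function is both strongly convex and globally smooth. We therefore let $\mathcal F(\mu,L,r)$ be the class of globally $\mu$-strongly convex functions that have $d(o,q_\star)\le r$ and are $L$-smooth on $B(q_\star,8r)$. This class is nonempty only if $\kappa\equiv L/\mu\ge\zeta/4$; see \cite{HM,CB22} and Eq.~\eqref{holonomy}. The assumption on $\kappa$ below is thus necessary up to its constant.

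\begin{theorem}\label{thm:strong}
Let $\kappa\ge C\zeta$, $0<\epsilon\le1/100$, and $n\ge C(k+1)^2$. Suppose that a first-order method with $k$ queries on $\Hyp^{n+1}$ achieves $d(\hat q,q_\star)\le\epsilon r$ with probability at least $1/2$ for every $f\in\mathcal F(\mu,L,r)$. Then
\be\label{stronglower}
k\ge c\sqrt\kappa\,\Big(\sqrt\zeta+\log\frac1\epsilon\Big).
\ee
\end{theorem}
\begin{proof}[Proof sketch]
We add to \eqref{hard} a known radial term that vanishes at the minimizer. The resulting condition number is proportional to $K\sigma$. A long valley, $\sigma=\zeta$, gives the first term. A short one, $\sigma=1$, gives the second.
\end{proof}

This result measures how far the local rate of \cite{FBGJ} is from being global. Any guarantee of the form $d(\hat q,q_\star)\le M e^{-\alpha k/\sqrt\kappa}\,r$, valid for all $k$ and in all dimensions, must have a prefactor $M\ge c\,e^{c\alpha\sqrt\zeta}$.

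\section{A Rate-Matching Method}\label{sec:upper}

We now discretize \eqref{flow} with the damping of Theorem~\ref{thm:flow}(i). Algorithm~\ref{alg} is Nesterov's momentum scheme with an enlarged damping parameter \cite{SBC,CD}, and with extrapolation along geodesics. We cap the length of the extrapolation at the curvature scale, in the spirit of relativistic methods \cite{Relativistic}. A short warm start brings the initial energy down to the level at which the Lyapunov function confines the iterates.

\begin{algorithm}[ht]
\caption{\label{alg}Damped geodesic extrapolation. The inputs are $L$, $r$, and a bound $\bar\Delta\ge f(o)-f_\star$. The step size is $h=1/(4L)$, and $\Gamma$ is given by \eqref{Gamma}.}
\begin{algorithmic}[1]
\State $q\gets o$, \quad $\tau\gets2r^2/(\Gamma\bar\Delta)$
\While{$\tau<h$}
\State $q\gets\exp_q(-\tau\nabla f(q))$, \quad $\tau\gets(1+4/\Gamma)\tau$
\EndWhile
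\State $q_{-1}\gets q$, \quad $q_0\gets q$
\For{$j=0,1,\dotsc$}
\State $v_j\gets-\frac{j}{j+\Gamma}\log_{q_j}q_{j-1}$
\State $y_j\gets\exp_{q_j}\big(v_j/\max\{1,4|v_j|\}\big)$
\State $q_{j+1}\gets\exp_{y_j}(-h\nabla f(y_j))$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\M$ be a Hadamard manifold with curvature at least $-1$. Let $f$ be convex with $d(o,q_\star)\le r$, and $L$-smooth on
\be\label{Sset}
\mathcal S\equiv B(q_\star,8r)\cap\{f-f_\star\le2(f(o)-f_\star)\}.
\ee
Then the iterates of Algorithm~\ref{alg} satisfy
\be\label{upper}
d(q_j,q_\star)\le2r,\qquad f(q_j)-f_\star\le\frac{16\,\Gamma Lr^2}{(j+\Gamma)^2}.
\ee
One may always take $\bar\Delta=Lr^2/2$, and the warm start then uses $\bigO(\zeta\log2\zeta)$ queries. If $\M$ is a hyperbolic space and $f$ is $L$-smooth on all of $B(q_\star,8r)$, one may take $\bar\Delta=\min\{Lr^2/2,4Lr\}$, and it uses $\bigO(\zeta)$ queries.
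\end{theorem}
\begin{proof}[Proof sketch]
We discretize the Lyapunov function of Theorem~\ref{thm:flow}(i). The damping absorbs the curvature error of the extrapolation, and the descent in $f$ absorbs that of the gradient step. See Appendix~\ref{app:upper}.
\end{proof}

\begin{corollary}\label{cor:tight}
In the settings of Theorems~\ref{thm:convex} and \ref{thm:strong}, the bounds \eqref{convexlower} and \eqref{stronglower} are attained, up to absolute constants, by deterministic methods.
\end{corollary}

With the identification $t=k/\sqrt L$ and for $k\ge\zeta$, the optimal rate of the dissipative geodesic equation and the optimal rate of first-order methods therefore coincide, including their dependence on curvature. Note that Algorithm~\ref{alg} uses the exponential map, and we do not claim that it is presymplectic.

\section{Positive Definite Matrices}\label{sec:spd}

Let $\mathcal P_N$ be the manifold of $N\times N$ positive definite matrices with the metric $\Tr(P^{-1}XP^{-1}Y)$, and take $o=I$. Its curvature lies in $[-1/2,0]$ and vanishes along many planes. Nevertheless, the factor $\zeta$ persists.

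\begin{theorem}\label{thm:spd}
Let $L,r>0$, $k\ge\zeta^{3/2}$, and $N\ge Ck^2$. Consider convex functions on $\mathcal P_N$ that have $d(o,q_\star)\le r$ and are $L$-smooth on $\{f-f_\star\le2(f(o)-f_\star)\}$. For every first-order method with $k$ queries, some function in this class gives $f(\hat q)-f_\star\ge c\,\zeta Lr^2/k^2$ with probability at least $3/4$. A deterministic method achieves error $C\zeta Lr^2/k^2$ on the whole class.
\end{theorem}
\begin{proof}[Proof sketch]
Hyperbolic space sits in $\mathcal P_N$ as the fixed set of an isometric involution. Composing \eqref{hard} with the projection onto this set need not preserve convexity. A second variation estimate shows that adding a multiple of the squared distance to the set restores it, with a constant independent of $N$. See Appendix~\ref{app:spd}.
\end{proof}

\section{Conclusion}

We determined the first-order complexity of smooth convex and strongly convex optimization on high-dimensional hyperbolic space. In the convex case, negative curvature multiplies the number of queries by $\sqrt\zeta$. In the strongly convex case, it adds $\sqrt{\zeta\kappa}$ queries before the Euclidean rate takes over. The dissipative geodesic equation, with damping proportional to $\zeta/t$, has the optimal convex rate, so the dynamics advocated in \cite{FBGJ} is optimal globally in this setting.

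Several questions remain. Our construction uses the flat horospheres of hyperbolic space, and we do not know whether the bounds hold on every manifold of pinched negative curvature. On $\mathcal P_N$, our hard functions are uniformly smooth only on a sublevel set. Finally, we do not know whether a presymplectic integrator can attain \eqref{upper} under suitable additional regularity.

\appendix

\section{The Lifting}\label{app:lift}

\subsection{Proof of Theorem~\ref{thm:lift}}
\begin{proof}
Follow the unit speed geodesic with initial velocity $V$, and write $a=u'$ and $w=e^ux'$. The geodesic equations of \eqref{metric} are $u''=e^{2u}|x'|^2$ and $(e^{2u}x')'=0$, that is,
\be\label{geo}
a'=|w|^2,\qquad w'=-aw,\qquad a^2+|w|^2=1 .
\ee
Hence $Z\equiv e^u(x-x_\star)$ satisfies $Z'=aZ+w$ and $Z''=Z$. Define
\[
S\equiv Z^TAZ,\qquad \beta\equiv Z^TAw,\qquad \omega\equiv w^TAw .
\]
Since $0\preceq A\preceq I$, we have $\beta^2\le S\omega$ and $0\le\omega\le1-a^2$. Moreover,
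\[
S'=2(aS+\beta),\qquad S''=2\big(S+a^2S+2a\beta+\omega\big).
\]
As $W=\log(1+S)$, it follows that $W''=2\Xi/(1+S)^2$, where
\be\label{Xi}
\Xi=(1+a^2)S+\omega(1+S)+(1-a^2)S^2+2a\beta(1-S)-2\beta^2 .
\ee
For the lower bound we use the three inequalities
\begin{align*}
(1+a^2)S+\omega S-2\beta^2&\ge(1+a^2-\omega)S\ge2a^2S,\\
(1-a^2)S^2&\ge\omega S^2,\\
|2a\beta(1-S)|&\le2|a|\sqrt{S\omega}\,|1-S|\le2a^2S+\tfrac12\omega(1-S)^2 .
\end{align*}
They give $\Xi\ge\omega\big[1+S^2-\tfrac12(1-S)^2\big]=\tfrac12\omega(1+S)^2$, so $W''\ge\omega$.

For the upper bound, $2|a|\sqrt\omega\le1$ implies
\[
\Xi\le1+3S+S^2+\sqrt S\,(1+S)\le\tfrac54(1+S)^2+\tfrac12(1+S)^2 .
\]
Thus $W''\le7/2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:hard}}
\begin{proof}
By \eqref{geo}, $\Hess\varphi(V,V)=\varphi''a^2+\varphi'|w|^2$. We have $|\varphi'|\le1/(2K)$ and $0<\varphi''\le1/(2K)$. Theorem~\ref{thm:lift} then gives
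\be\label{hessf}
\frac{|w|^2}{2K}+\frac{a^2}{2K\sigma\cosh^2((u-s)/\sigma)}\le\Hess f(V,V)\le5 .
\ee
Both terms of $f$ are nonnegative, and they vanish together only at $(s,x_\star)$. The path from $o$ through $(0,x_\star)$ to $(s,x_\star)$ has length $|x_\star|+s$. Under \eqref{params} this equals $r$, and we also have $\sigma=\zeta$ and $\rho\zeta=r$.

Suppose that \eqref{far} holds, so that $|x-x_\star|^2\ge\frac14\rho^2e^{-\zeta/2}$. If $u\le s-\zeta/2$, then
\[
\varphi(u)\ge\frac{\zeta}{2K}\log\cosh\tfrac12\ge\frac{\zeta}{20K}.
\]
Otherwise $2u\ge\zeta-2$, and $e^{2u}E(x)\ge\theta e^{\zeta/2}$ with $\theta\equiv\rho^2/(30K)\le1$. By concavity of the logarithm,
\[
W\ge\log(1+\theta e^{\zeta/2})\ge\theta\log(1+e^{\zeta/2})\ge\theta\zeta/2 .
\]
In both cases $f\ge\rho^2\zeta/(60K)$. Since $\sqrt K\le14(k+\zeta)/\zeta$, this is at least $c\,\zeta r^2/(k+\zeta)^2$.

Finally, $k\ge\zeta^{3/2}$ implies $K\ge144\zeta$, so that $f(o)\le\log2+s/(2K)\le1$.
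\end{proof}

\section{Query Lower Bounds}\label{app:lower}

\subsection{The Euclidean instance}

The material of this subsection follows known ideas. The Chebyshev instance goes back to Nemirovski \cite{Nemirovski}, and the reduction of randomized methods to block Krylov spaces to Chewi et al.\ \cite{Chewi}. We include proofs in the form that we need.

\begin{lemma}\label{lem:cheb}
Let $K\ge4$ and $m=k+2$. There are distinct $\lambda_1,\dotsc,\lambda_m\in[1/K,1]$ and positive weights $\nu_i$ summing to one such that every real polynomial $P$ with $\deg P\le k+1$ and $P(0)=1$ obeys
\be\label{cheb}
\Big(\sum_i\nu_iP(\lambda_i)^2\Big)^{1/2}\ge e^{-3(k+1)/\sqrt K}.
\ee
\end{lemma}
\begin{proof}
Let $\mathcal T$ be the Chebyshev polynomial of degree $k+1$, transplanted to $[1/K,1]$. Let $\lambda_i$ be its extremal points, and $l_i$ the associated Lagrange polynomials. Both $\mathcal T(\lambda_i)=\pm1$ and $l_i(0)$ alternate in sign. Therefore
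\[
\sum_i|l_i(0)|=|\mathcal T(0)|\le\Big(\frac{\sqrt K+1}{\sqrt K-1}\Big)^{k+1}\le e^{3(k+1)/\sqrt K}.
\]
Set $\nu_i=|l_i(0)|/|\mathcal T(0)|$. Then $1=\sum_il_i(0)P(\lambda_i)\le|\mathcal T(0)|\sum_i\nu_i|P(\lambda_i)|$, and Cauchy--Schwarz gives \eqref{cheb}.
\end{proof}

For $n\ge m$, let $\Lambda$ be a diagonal $n\times n$ matrix with spectrum $\{\lambda_i\}$, where each eigenvalue has multiplicity at least $\lfloor n/m\rfloor$. Choose a unit vector $e_i$ in the $i$th eigenspace, and set
\be\label{xbar}
\bar x\equiv\rho\sum_i\sqrt{\nu_i}\,e_i .
\ee

\begin{lemma}\label{lem:euclid}
Let $K\ge4$ and $n\ge C(k+1)^2$. Let $U$ be Haar distributed on $O(n)$, and set $A=U\Lambda U^T$ and $x_\star=U\bar x$. The output $x$ of any randomized method that makes $k$ queries to $(E,\nabla E)$ satisfies \eqref{far} with probability at least $3/4$.
\end{lemma}
\begin{proof}
Give the method the vector $b=Ax_\star$. The number $x_\star^TAx_\star$ is deterministic, so a query at $x_j$ can be answered from $Ax_j$. Denote the output by $x_{k+1}$, and condition on the seed.

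We expose $U$ gradually. First expose $b=U\Lambda\bar x$. For each $j$, expose $U^Tx_j$ and then, if $j\le k$, expose $U(\Lambda U^Tx_j)=Ax_j$. At every stage, the exposed information is the restriction of $U^T$ to the span $\mathcal V$ of the vectors $b,x_1,Ax_1,\dotsc$ treated so far. Each new vector to which $U$ or $U^T$ is applied is determined by this information. By induction and invariance of Haar measure, $U^T$ is conditionally a uniform isometry from $\mathcal V^\perp$ to $(U^T\mathcal V)^\perp$.

Consider the stage at which $x_j$ is treated, and let $x_j^\perp$ be its component in $\mathcal V^\perp$. If it is nonzero, then $U^Tx_j^\perp/|x_j^\perp|$ is uniform on the unit sphere of $(U^T\mathcal V)^\perp$. Multiply this vector by an independent chi variable with $\dim\mathcal V^\perp$ degrees of freedom, and add an independent standard Gaussian vector of $U^T\mathcal V$. The result $g_j$ is a standard Gaussian vector of $\R^n$, independent of the past, and $U^Tx_j\in U^T\mathcal V+\R g_j$. If $x_j^\perp=0$, draw $g_j$ independently. By induction,
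\[
U^Tx_{k+1}=p(\Lambda)\Lambda\bar x+\sum_{j=1}^{k+1}p_j(\Lambda)g_j
\]
for some random polynomials of degree at most $k$, where $g_1,\dotsc,g_{k+1}$ are independent standard Gaussian vectors.

Let $\mathcal G_i$ be the span of the components of the $g_j$ in the $i$th eigenspace. It is a uniformly random subspace of dimension $k+1$. If $\lfloor n/m\rfloor\ge4m$, concentration on the sphere shows that the projection of $e_i$ onto $\mathcal G_i$ has squared length above $3/4$ with probability at most $2e^{-cn/m}$. For $n\ge C(k+1)^2$, with probability at least $3/4$ we thus have $\operatorname{dist}(e_i,\mathcal G_i)\ge1/2$ for all $i$. On this event, with $P(\lambda)=1-\lambda p(\lambda)$,
\[
|x_{k+1}-x_\star|^2\ge\frac{\rho^2}{4}\sum_i\nu_iP(\lambda_i)^2 .
\]
Lemma~\ref{lem:cheb} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}
\begin{proof}
Take the parameters \eqref{params}, the random quadratic of Lemma~\ref{lem:euclid}, and the objective $(L/5)f$ with $f$ as in \eqref{hard}. By Corollary~\ref{cor:hard}, every realization belongs to the required class. The numbers $K$ and $s$ are deterministic, so a query at $(u,x)$ is simulated by one query to $(E,\nabla E)$ at $x$. Hence the horizontal coordinate of $\hat q$ satisfies \eqref{far} with probability at least $3/4$, and Corollary~\ref{cor:hard} gives \eqref{convexlower}. By averaging, some fixed $U$ gives this probability over the seed alone.
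\end{proof}

\subsection{Proof of Theorem~\ref{thm:strong}}
\begin{proof}
Let $|x_\star|=\rho$ and $s\in\{0,\zeta-1\}$, so that $d(o,q_\star)\le\min\{r,\sigma\}$. This time choose
\[
K=\frac{\kappa}{12\sigma\cosh^24},\qquad \mu_0\equiv\frac{1}{2K\sigma\cosh^24}=\frac6\kappa .
\]
The assumption $\kappa\ge C\zeta$ ensures that $K\ge4$. Let $\chi$ be a smooth function with $\chi=0$ on $[0,\sigma]$, $0\le\chi''\le1$, and $\chi''=1$ on $[2\sigma,\infty)$. With $\delta\equiv d(o,\cdot)$, define
\[
\tilde f\equiv f+\mu_0\chi(\delta).
\]
This function has the same minimizer as $f$, and the added term does not depend on $U$.

The Hessian of $\chi(\delta)$ has eigenvalues $\chi''(\delta)$ and $\chi'(\delta)\coth\delta$. Both lie in $[0,1+\delta]$, and both are at least one when $\delta\ge3\sigma$. When $\delta\le3\sigma$ we have $|u-s|\le4\sigma$, so \eqref{hessf} gives $\Hess f\succeq\mu_0$. Thus $\tilde f$ is globally $\mu_0$-strongly convex. On $B(q_\star,8r)$ its Hessian is at most $5+\mu_0(1+9r)\le6$. Therefore $(L/6)\tilde f\in\mathcal F(\mu,L,r)$.

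Along a unit speed geodesic leaving $q_\star$ we have $|x'(t)|\le e^{-u(t)}\le e^{t-s}$. So $d(\hat q,q_\star)\le\epsilon r$ implies $|\hat x-x_\star|\le e^{-s}(e^{\epsilon r}-1)$. This event has probability at least $1/2$, and it must intersect the event of Lemma~\ref{lem:euclid}. Using $r=\rho\zeta$, we obtain
\be\label{necessary}
e^{-3(k+1)/\sqrt K}\le2\epsilon\zeta\,e^{\epsilon r-s}.
\ee
For $s=\zeta-1$ and $\epsilon\le1/100$, the right side is at most $e^{-\zeta/2}$. Hence
\[
k+1\ge\zeta\sqrt K/6\ge c\sqrt{\kappa\zeta}.
\]
For $s=0$ and $\epsilon r\le1$, the right side is at most $6\epsilon\zeta$. Hence
\[
k+1\ge c\sqrt\kappa\,\log\frac1{6\epsilon\zeta},
\]
and this bound is trivially true when $\epsilon r>1$. Since $\log(6\zeta)\le2\sqrt\zeta$, the two bounds give \eqref{stronglower} with $k+1$ in place of $k$. For $C$ large the first bound forces $k\ge1$, so $k\ge(k+1)/2$.
\end{proof}

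\section{Continuous-Time Rates}\label{app:flow}

We use the comparison inequality of Zhang and Sra \cite{ZhangSra}, weakened by $t\coth t\le1+t$. On a Hadamard manifold with curvature at least $-1$, for all points $y,z$ and all $v\in T_y\M$,
\be\label{compare}
d(\exp_yv,z)^2\le d(y,z)^2-2\langle v,\log_yz\rangle+\big(1+d(y,z)\big)|v|^2 .
\ee
In this appendix and the next, $D\equiv d(\cdot,q_\star)^2$ and $\eta\equiv1+2r$, so that $\Gamma=16\eta$.

\subsection{Proof of Theorem~\ref{thm:flow}(i)}
\begin{proof}
Consider
\[
\mathcal E(t)\equiv t^2\big(f-f_\star+\tfrac12|\dot q|^2\big)+t\dot D+(\Gamma-1)D .
\]
While $D\le4r^2$, inequality \eqref{compare} and convexity of $f$ give
\[
\ddot D\le2\eta|\dot q|^2-(\Gamma/t)\dot D-2(f-f_\star).
\]
Therefore $\dot{\mathcal E}\le(1+2\eta-\Gamma)\,t|\dot q|^2\le0$. Since $|t\dot D|\le\frac12t^2|\dot q|^2+2D$, we get
\[
t^2(f-f_\star)+(\Gamma-3)D\le\mathcal E(0)\le(\Gamma-1)r^2 .
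\]
In particular $D\le15r^2/13$, so $D$ never reaches $4r^2$, and the bound holds for all $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flow}(ii)}
\begin{proof}
Let $k=\lceil\zeta^{3/2}\rceil$, so that $n\ge k+2$. Take $f$ from \eqref{hard} and \eqref{params}, with $A=\Lambda$ and $x_\star=\bar x$ as in \eqref{xbar}. Fix any damping $\gamma\ge0$ and consider the solution of \eqref{flow}. The mechanical energy is nonincreasing and $f(o)\le1$, so $|\dot u|\le|\dot q|\le2$.

Let $z=x-x_\star$ and $S=e^{2u}E(x)$. The metric \eqref{metric} does not depend on $x$. Hence the horizontal momentum $p=e^{2u}\dot x$ obeys
\[
\dot p+\gamma p=-\partial_xf=-\frac{2e^{2u}}{1+S}\,Az,\qquad p(0)=0 .
\]
Integrating this equation gives
\be\label{volterra}
\dot z(t)=-\int_0^t\mathcal K(t,\tau)Az(\tau)\,d\tau,\qquad
\mathcal K(t,\tau)\equiv\frac{2e^{2u(\tau)-2u(t)}}{1+S(\tau)}\,e^{-\int_\tau^t\gamma}.
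\ee
The kernel depends on the trajectory, but it is a scalar, and $0\le\mathcal K(t,\tau)\le2e^{4(t-\tau)}$. Regard it as given. Iterating the linear equation \eqref{volterra} yields
\[
z(t)=-\sum_{j\ge0}c_j(t)(-A)^jx_\star,\qquad c_0=1,\qquad
c_{j+1}(t)=\int_0^t\!\!\int_0^{t'}\mathcal K(t',\tau)c_j(\tau)\,d\tau\,dt' .
\]
By induction, $0\le c_j(t)\le16^{-j}e^{8t}$. Apply Lemma~\ref{lem:cheb} to the terms with $j\le k+1$, and bound the others using $\|A\|\le1$. For $t\le(k+1)/8$,
\[
|z(t)|\ge\rho\,e^{-3(k+1)/\sqrt K}-2\rho\,16^{-(k+2)}e^{k+1}\ge\frac\rho2\,e^{-3(k+1)/\sqrt K}.
\]
The last step uses $3/\sqrt K\le3/2<\log16-1$. Corollary~\ref{cor:hard} now gives $f(q(t))\ge c\,\zeta r^2/(k+\zeta)^2$ on this time interval, for every damping.

Finally, let $\theta=(k+1)/(8T)$ and use the objective $\theta^2f$. If $q(t)$ solves \eqref{flow} for $\theta^2f$, then $q(t/\theta)$ solves it for $f$ with another nonnegative damping. So the error on $[0,T]$ is at least $c\,\theta^2\zeta r^2/(k+\zeta)^2$. Since $k\ge\zeta$, this proves \eqref{flowlower}.
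\end{proof}

\section{Discrete-Time Rates}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Let $\Delta=f(o)-f_\star$, which we may assume to be positive. The set $\mathcal S$ is convex and contains $q_\star$. Hence $|\nabla f|\le L\,d(\cdot,q_\star)$ on $\mathcal S$, and $\Delta\le Lr^2/2$.

\emph{One gradient step.} Suppose that $d(y,q_\star)\le6r$ and $f(y)-f_\star<2\Delta$. Let $G=\nabla f(y)$, $\tau\le h$, and $y^+=\exp_y(-\tau G)$. The step has length at most $3r/2$, and $f$ decreases along it for as long as it lies in $\mathcal S$. By continuity it stays in $\mathcal S$, and
\be\label{descent}
f(y^+)\le f(y)-\tfrac78\tau|G|^2 .
\ee
Combining this with \eqref{compare} and convexity gives, for every $z$,
\be\label{step}
2\tau\big(f(y^+)-f(z)\big)+d(y^+,z)^2\le d(y,z)^2+\big(d(y,z)-\tfrac34\big)\tau^2|G|^2 .
\ee
If $d(y,q_\star)\le2r$, the same argument with step size $1/L$ shows that
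\be\label{selfbound}
|G|^2\le2L(f(y)-f_\star).
\ee

\emph{The warm start.} We claim that $\frac12\Gamma\tau(f(q)-f_\star)+D(q)\le2r^2$ throughout. This is true initially, by the choice of $\tau$. For the inductive step, add $\Gamma\tau/2$ times \eqref{descent} to \eqref{step} with $z=q_\star$. The coefficient of $\tau^2|G|^2$ is at most $2r-7\Gamma/16<0$. The new coefficient of $f-f_\star$ is $\frac12\Gamma\tau(1+4/\Gamma)$, which proves the claim. Write
\[
F_j\equiv2h(f(q_j)-f_\star),\qquad D_j\equiv D(q_j),\qquad d_j\equiv d(q_j,q_{j-1}).
\]
On exit $\tau\ge h$, so
\be\label{init}
\tfrac14\Gamma F_0+D_0\le2r^2,\qquad F_0\le2h\Delta .
\ee
The number of steps is at most $1+\Gamma\max\{0,\log(\Gamma\bar\Delta/(8Lr^2))\}$. This gives both query counts, once we justify $\Delta\le4Lr$ on hyperbolic space. That bound is needed only for $r\ge8$, and it follows from
\be\label{holonomy}
|\nabla f(q)|\le4L\quad\text{if $f$ is $L$-smooth on }B(q,2)\subset\Hyp^{n+1},\ n\ge1
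\ee
(compare \cite{CB23}). To see \eqref{holonomy}, take a totally geodesic plane tangent to $\nabla f(q)$, and in it a circle through $q$ enclosing area $\pi$. This circle has diameter less than $2$ and length $\pi\sqrt5$. Parallel transport around it reverses $\nabla f(q)$, so $2|\nabla f(q)|\le\pi\sqrt5\,L$.

\emph{The Lyapunov function.} Let $t_j=j+\Gamma$, $\beta_j=j/t_j$, and $a_j=t_j^2/4$. Since $\Gamma-1\ge4\eta$, we have
\be\label{aj}
a_{j+1}\le a_j+t_j,\qquad a_{j-1}\ge j^2/4+2\eta j,\qquad a_j\ge4\eta t_j .
\ee
Define
\[
\mathcal E_j\equiv a_jF_j+a_{j-1}d_j^2+j(D_j-D_{j-1})+(\Gamma-1)D_j .
\]
By \eqref{init}, $\mathcal E_0\le2\Gamma r^2$. The triangle inequality gives
\[
j(D_j-D_{j-1})\ge-2jd_j\sqrt{D_j}-jd_j^2\ge-4D_j-(j^2/4+j)d_j^2 .
\]
Therefore $\mathcal E_j\ge a_jF_j+(\Gamma-5)D_j$, and $\mathcal E_j\le\mathcal E_0$ implies \eqref{upper}. We prove by induction that
\be\label{induction}
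\mathcal E_j\le\mathcal E_0,\qquad F_j+d_j^2\le F_0 .
\ee

\emph{The inductive step.} Assume \eqref{induction} up to index $j$. Then $q_j$ and $q_{j-1}$ lie in $B(q_\star,2r)$. The extrapolation has length $\ell=\min\{\beta_jd_j,1/4\}$, so $d(y_j,q_\star)\le\min\{6r,\eta\}$. By \eqref{selfbound}, for as long as the segment from $q_j$ to $y_j$ stays in $\mathcal S$, it satisfies
\[
f-f_\star\le\big(\sqrt{2LF_j}+\ell\sqrt{L/2}\big)^2\le\tfrac52L(F_j+\ell^2)\le\tfrac54\Delta .
\]
Hence it stays in $\mathcal S$, and \eqref{step} applies at $y_j$. Taking $z=q_j$ and $z=q_\star$, with $G=\nabla f(y_j)$, gives
\begin{align}
F_{j+1}+d_{j+1}^2&\le F_j+\ell^2-\tfrac12h^2|G|^2,\label{e1}\\
F_{j+1}+D_{j+1}&\le D(y_j)+\eta h^2|G|^2.\label{e2}
\end{align}
Since $\ell\le d_j$, inequality \eqref{e1} proves the second part of \eqref{induction}.

Let $e$ be a unit vector at $q_j$ with $\log_{q_j}q_{j-1}=-d_je$. Set $\theta=-2\langle e,\log_{q_j}q_\star\rangle$, so that $|\theta|\le2\eta$. Applying \eqref{compare} at $q_j$ in the directions $\pm e$, we find
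\[
D(y_j)\le D_j+\ell\theta+\eta\ell^2,\qquad D_{j-1}\le D_j-d_j\theta+\eta d_j^2 .
\]
Write $\ell\theta=\beta_jd_j\theta-(\beta_jd_j-\ell)\theta$. Then
\be\label{e3}
D(y_j)\le D_j+\beta_j(D_j-D_{j-1})+2\eta\beta_jd_j^2+2\eta(\beta_jd_j-\ell).
\ee
The last term is nonzero only when $\beta_jd_j>\ell=1/4$. So, by \eqref{aj},
\[
2\eta t_j(\beta_jd_j-\ell)\le\tfrac12a_j(\beta_jd_j-\ell)\le a_j(\beta_j^2d_j^2-\ell^2).
\]
Now add $a_j$ times \eqref{e1} to $t_j$ times \eqref{e2}, and insert \eqref{e3}. The coefficient of $|G|^2$ is negative by \eqref{aj}, and we obtain
\[
(a_j+t_j)F_{j+1}+a_jd_{j+1}^2+t_j(D_{j+1}-D_j)\le a_jF_j+\big(j^2/4+2\eta j\big)d_j^2+j(D_j-D_{j-1}).
\]
Adding $(\Gamma-1)D_j$ to both sides and using \eqref{aj} gives $\mathcal E_{j+1}\le\mathcal E_j$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tight}}
\begin{proof}
In the convex case, run Algorithm~\ref{alg} if $k$ is at least twice the length of the warm start. Otherwise $k=\bigO(\zeta)$, and it suffices to return $o$, because $\min\{Lr^2/2,4Lr\}\le4Lr^2/\zeta$.

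In the strongly convex case, restart the algorithm with radii $r_i=2^{-i}r$, and let $\zeta_i=\max\{1,r_i\}\le\kappa$. By \eqref{upper}, $\bigO(\zeta_i+\sqrt{\kappa\zeta_i})=\bigO(\sqrt{\kappa\zeta_i})$ queries bring the error below $\mu r_i^2/8$, and hence the distance below $r_{i+1}$. The sum over $0\le i<\lceil\log_2(1/\epsilon)\rceil$ is $\bigO\big(\sqrt\kappa(\sqrt\zeta+\log(1/\epsilon))\big)$.
\end{proof}

\section{Extension to Positive Definite Matrices}\label{app:spd}

\subsection{Proof of Theorem~\ref{thm:spd}}
\begin{proof}
For the upper bound, run Algorithm~\ref{alg} if $k$ is at least twice the length of the warm start. Otherwise $\zeta^{3/2}\le k=\bigO(\zeta\log2\zeta)$. Then $k$ is bounded by a constant, and it suffices to return $o$.

\emph{The hyperbolic submanifold.} Let $\Sigma=\operatorname{diag}(-1,1,\dotsc,1)$. The map $\iota(P)=\Sigma P^{-1}\Sigma$ is an isometric involution of $\mathcal P_N$. Its fixed set $\mathcal N$ is totally geodesic and consists of the Lorentz boosts. It is the orbit of $I$ under the action $P\mapsto gPg^T$ of the Lorentz group. A boost of rapidity $t$ moves $I$ by the distance $\sqrt8\,t$. Thus $\mathcal N$ is $\Hyp^{N-1}$ with distances multiplied by $\sqrt8$.

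Let $\pi(P)\in\mathcal N$ be the midpoint of $P$ and $\iota(P)$, and let $\Psi(P)=\frac12d(P,\iota(P))^2$. We claim that, along every unit speed geodesic $P(\alpha)$, the curve $\xi(\alpha)=\pi(P(\alpha))$ satisfies
\be\label{midpoint}
|\xi'|\le1,\qquad |\nabla_\alpha\xi'|\le\tfrac12\Psi'',\qquad \Psi''\le4+\Psi .
\ee

\emph{Proof of the claim.} Let $t\mapsto c(\alpha,t)$, for $t\in[0,1]$, be the geodesic from $P(\alpha)$ to $\iota(P(\alpha))$. Set $T=\partial_tc$, $J=\partial_\alpha c$, and $Y=\nabla_\alpha J$, and let dots denote $\nabla_t$. Both endpoints move along unit speed geodesics, so $|J|=1$ and $Y=0$ at $t=0,1$. In nonpositive curvature $|J|$ is convex in $t$, which gives $|\xi'|=|J(1/2)|\le1$.

By the second variation formula,
\be\label{index}
\Psi''=\int_0^1\big(|\dot J|^2+\mathcal R\big)\,dt,\qquad \mathcal R\equiv-\langle R(J,T)T,J\rangle\ge0 .
\ee
The Jacobi field minimizes this integral among fields with its boundary values. Compare it with linear interpolation in a parallel frame. Since the curvature is at least $-1/2$, this gives $\Psi''\le4+\frac12|T|^2=4+\Psi$.

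Next apply $\nabla_\alpha$ to the Jacobi equation $\ddot J+R(J,T)T=0$. As $\nabla R=0$ and $\nabla_\alpha T=\dot J$, we find
\[
\ddot Y+R(Y,T)T+R(\dot J,T)J+R(J,\dot J)T+3R(J,T)\dot J=0 .
\]
By the first Bianchi identity, this reads $\ddot Y+R(Y,T)T=-4R(J,T)\dot J$. At the identity matrix, $R(X_1,X_2)X_3=-\frac14[[X_1,X_2],X_3]$ and $\mathcal R=\frac14\|[J,T]\|_F^2$. By homogeneity, it follows that $|R(J,T)\dot J|\le\sqrt{\mathcal R}\,|\dot J|$ everywhere. Hence, wherever $Y\ne0$,
\[
\frac{d^2}{dt^2}|Y|\ge\frac{\langle\ddot Y,Y\rangle}{|Y|}\ge-4\sqrt{\mathcal R}\,|\dot J|\ge-2\big(|\dot J|^2+\mathcal R\big).
\]
If $Y(1/2)\ne0$, consider the maximal interval around $1/2$ on which $Y\neq0$. Its Dirichlet Green function is at most $1/4$. By \eqref{index}, $|Y(1/2)|\le\frac12\Psi''$. This proves \eqref{midpoint}.

\emph{The hard function.} Take the random function \eqref{hard} with the parameters \eqref{params} for the radius $r/\sqrt8$, and regard it as a function $f$ on $\mathcal N$ with $o=I$. In the induced metric, its minimizer is within distance $r$ of $I$, and $0\preceq\Hess f\preceq1$. By \eqref{holonomy}, $|\nabla f|\le20/\sqrt8\le8$. By Corollary~\ref{cor:hard}, $f(I)\le1$. Define
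\[
F\equiv f\circ\pi+4\Psi .
\]
Then $F$ has the same minimizer as $f$, and $F_\star=0$. Along a unit speed geodesic,
\[
F''=\Hess f(\xi',\xi')+\langle\nabla f,\nabla_\alpha\xi'\rangle+4\Psi'' ,
\]
so \eqref{midpoint} gives $0\le F''\le1+8\Psi''$. On the set $\{F\le2F(I)\}$ we have $\Psi\le1/2$, and hence $F''\le37$. Thus $(L/37)F$ belongs to the class in the theorem.

The maps $\pi$ and $\Psi$ do not depend on the instance. So a query to $F$ at $P$ is simulated by one query to $f$ at $\pi(P)$. Moreover, $F(\hat P)\ge f(\pi(\hat P))$ for the output $\hat P$. Lemma~\ref{lem:euclid} and Corollary~\ref{cor:hard} give the lower bound, as in the proof of Theorem~\ref{thm:convex}.
\end{proof}

\end{document}
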